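# One Exponential per Rank: Independent Learners in Serial Dictatorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest decentralized protocol for a serial dictatorship bandit market lets each agent run a single-agent algorithm and record a blocked play as a zero reward. Sankararaman, Basu and Sankararaman motivated their algorithm UCB-D3 by a logarithmic lower bound for this protocol. We determine how far that bound can be raised. We construct Bernoulli markets in which every agent of rank $j\ge2$ has regret at least $T/(\log^{(j-1)}T)^{C}$, where $\log^{(j-1)}$ is the $(j-1)$-fold iterated logarithm. The bound holds for UCB, KL-UCB and Thompson sampling. For UCB it is optimal up to the exponent $C$: we prove an $O(T/\log^{(j-1)}T)$ bound in every Bernoulli market, and show that almost surely only $O(\log T)$ rounds are unstable. Nearly linear regret is also typical. Under UCB the second agent suffers it whenever its stable arm is not the first agent's worst arm.

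## 1 INTRODUCTION

Participants in online matching markets must learn which partners they like while competing for them. Liu, Mania and Jordan [1] modelled this as a bandit problem run by a central platform. Sankararaman, Basu and Sankararaman [2] removed the platform in the case of serial dictatorship. Their algorithm UCB-D3 has logarithmic regret. It excludes blocked rounds from its reward estimates, and uses signalling to delete the arms taken by higher ranked agents. We determine what is lost without this machinery.

**Model Overview.** In each round, $N$ agents choose among $K\ge N$ arms. An arm goes to the highest ranked agent that plays it, and the other agents playing it are blocked and earn nothing. Each agent has its own unknown arm means.

**Objective.** Regret is measured against the unique stable matching. We study *independent learners*, which feed whatever they earn, including the zeros from blocked rounds, to an ordinary bandit algorithm.

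**How Badly Do Independent Learners Fail?** The introduction of [2] gives a two-agent market in which independent UCB has regret $\Omega(\log T/\epsilon)$, where $\epsilon$ is an arm mean. We know of no stronger lower bound for this protocol in this model, and of no upper bound. That example leaves open whether independent learning costs only an instance-dependent constant factor. We show that it costs almost a factor of $T$.

**1. Regret Bounds.**

**(i) Lower bound at every rank.** For every $N$ there is an open set of markets in which each agent $j\ge 2$ has regret at least $T/(\log^{(j-1)}T)^C$. This holds for a broad class of index rules (Theorem 5).

**(ii) Matching upper bound.** Independent UCB always has regret $O(T/\log^{(j-1)}T)$ at rank $j\geq2$, so the number of logarithms in (i) is exact. Almost every run has only logarithmically many unstable rounds (Theorem 3).

**(iii) Failure in most markets.** Under independent UCB, agent 2 has regret $T/(\log T)^{\Theta(1)}$ for all but at most a $1/(K-1)$ fraction of preference profiles, whatever the gaps (Theorem 6).

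**2. Technical Contributions.**

**(i) Recursive evictions.** An agent pushed off an arm at time $s$ can stay away until time $e^{\Omega(s)}$. We arrange for its late return to push the next agent off an arm. The domino effect described in [2] then gains one exponential per rank.

**(ii) Desynchronization.** A higher ranked agent never stops exploring, and logarithmically many well-timed zeros can mislead UCB. We show that reward noise prevents such timing from persisting.

## 2 PROBLEM SETTING

We use the model of [2] with Bernoulli rewards. Agent $j\in[N]$ has rank $j$, and rank 1 is highest. In round $t$ it plays an arm $I^{(j)}(t)\in[K]$. It is *blocked*, with reward 0, if some agent $i<j$ plays the same arm. Otherwise it is *matched* and receives an independent Bernoulli reward. The mean reward on arm $k$ is $\mu_{jk}\in(0,1)$, and each agent's means are distinct.

**Stable matching and regret.** The stable arm $k_*^{(j)}$ is the best arm for agent $j$ outside its *dominated* arms $k_*^{(1)},\dots,k_*^{(j-1)}$. The regret is
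$$R_T^{(j)}=\sum_{t=1}^T\mathbb E\Big[\mu_{jk_*^{(j)}}-\mu_{jI^{(j)}(t)}\mathbf 1\{j\text{ is matched in round }t\}\Big].$$
As in [2], a market is *optimally stable* (OSB) if every agent's stable arm is its best arm.

**Conventions.** We write $\log^{(m)}$ and $\exp^{(m)}$ for $m$-fold iterates, with $m=0$ giving the identity. The Bernoulli relative entropy is $\mathrm{kl}$. Constants may depend on the market and the algorithms, but not on $T$.

## 3 INDEPENDENT INDEX RULES

**Notation.** Fix an agent and drop its index. Let $n_k(t)$ be its number of plays of arm $k$ before round $t$, *including blocked plays*. Let $S_k(t)$ be their total reward, and put $\hat\mu_k=S_k/n_k$.

An *index rule* plays an arm maximizing an index $U_k(t)$. The indices and the tie-breaking depend only on the agent's own history and private randomness. The rule UCB-$\alpha$ uses
$$U_k(t)=\hat\mu_k(t)+\sqrt{2\alpha\log t/n_k(t)},$$
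with $U_k=\infty$ if $n_k=0$. The case $\alpha=1$ is UCB1 [3].

Our main lower bound needs only two properties. The index must concentrate, and a plausibly good arm must occasionally be retried.

**Definition 1.** Let $A\ge1\ge\beta>0$. An index rule is *$(A,\beta)$-regular* if, for almost every value of its private randomness, there is a $t_0$ such that the following hold for all observation sequences, all $t\ge t_0$ and all arms $k$.

- **(R1)** If $n_k(t)\ge1$, then $|U_k(t)-\hat\mu_k(t)|\le\sqrt{A\log t/n_k(t)}$.
- **(R2)** In some round $r\in[t,t+\sqrt t]$, either $n_k(r)>(\log r)^2$, or $U_k(r)\ge x$ for every $x\in(0,1/2]$ with $n_k(r)\,\mathrm{kl}(\hat\mu_k(r),x)\le\beta\log r$. The last product is 0 if $n_k(r)=0$.

**Proposition 2.** UCB-$\alpha$ for any $\alpha>0$, KL-UCB [4], and Thompson sampling with uniform priors [5] are each regular for some $A,\beta$.

The proof is in Appendix E.

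## 4 REGRET UPPER BOUND

Let $W_j(t)$ be the number of rounds up to $t$ in which some agent $i\le j$ does not play $k_*^{(i)}$.

**Theorem 3.** Suppose every agent runs UCB-$\alpha$ with $\alpha\ge1$. For every market and every $j$ there is a constant $C_j$ such that $Z_j=\sup_{t\ge1}(W_j(t)-C_j\log t)$ satisfies
$$\mathbb P(Z_j>y)=O\big(1/\log^{(j-1)}y\big)\qquad\text{as }y\to\infty.$$

**Corollary 4.** Under the same assumptions, $W_N(T)=O(\log T)$ almost surely, and $R_T^{(j)}=O(T/\log^{(j-1)}T)$ for every $j\ge2$.

Indeed, $Z_N$ is almost surely finite, and
$$R_T^{(j)}\le\mathbb E\,W_j(T)\le C_j\log T+\sqrt T+T\,\mathbb P(Z_j>\sqrt T).$$

**Proof sketch of Theorem 3.** As in [2], we induct on the rank. If $Z_{j-1}\le s$, then for $t\ge e^s$ the higher ranked agents deviate in only $O(\log t)$ of the first $t$ rounds. We show that agent $j$ retries a neglected arm in a prescribed round $t$ with probability at most $t^{-c}$. These probabilities are summable over the deviation rounds. Late retries of the stable arm are therefore unblocked, and the agent recovers by time $e^{O(s)}$. The full proof is in Appendix B.

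## 5 REGRET LOWER BOUND

**Theorem 5.** Fix $N\ge2$ and $A\ge1\ge\beta>0$. There is a nonempty open set of OSB markets with $N$ agents and $K=2^N+N-1$ arms with the following property. If every agent runs an $(A,\beta)$-regular rule, not necessarily the same one, then for some constant $C$ and all large $T$,
$$R_T^{(j)}\ge\frac{T}{(\log^{(j-1)}T)^C}\qquad\text{for all }j=2,\dots,N.$$

For UCB-$\alpha$ with $\alpha\ge1$, the regret in these markets is thus $T/(\log^{(j-1)}T)^{\Theta(1)}$.

**Proof sketch of Theorem 5.** Initial streaks of $O(\log s)$ zero rewards have probability $s^{-O(1)}$, and they hide arms for prescribed polynomial lengths of time. With two agents, we use them to produce this sequence.

1. Agent 2 finds its best arm $z$ and plays it for a long time.
2. Agent 1 moves to $z$. Agent 2's estimate of $z$ falls to the mean of a poor fallback arm.
3. Agent 2 finds an arm that is better than the fallback but worse than $z$.
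4. Agent 1 leaves $z$ for its own best arm.

Arm $z$ is now free, but agent 2 holds a low estimate of it based on at least $s$ samples. It does not return before time $e^{\Omega(s)}$.

With more agents, we evict each one from several arms. The returns, exponentially later, then reproduce the same pattern one rank lower, with no further unlucky streaks. The required order of moves is the in-order traversal of a binary tree. Taking $s=\log^{(j-1)}T$ gives the bound. The full proof is in Appendix C.

At rank two, no special market is needed.

**Theorem 6.** Suppose agents 1 and 2 run UCB-$\alpha$ with $\alpha\ge1$. In every market in which $k_*^{(2)}$ is not agent 1's worst arm, there is a constant $C$ such that $R_T^{(2)}\ge T/(\log T)^C$ for all large $T$.

The proof is in Appendix D. The hypothesis holds whenever $K\ge3$ and the two agents order the arms identically. For independent uniformly random preference orders, it holds with probability $1-1/(K-1)$.

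### 5.1 Comment on the Remaining Gap

For UCB, the bounds differ only in the power of the iterated logarithm, which we do not determine. For the other regular rules we prove only the lower bound. The markets of Theorem 5 have exponentially many arms and means that shrink rapidly with the rank, whereas Theorem 6 has neither feature. All the bounds are asymptotic in $T$. By Corollary 4, the large expected regret of UCB comes from rare runs, so simulations may miss it.

## 6 RELATED WORK

The closest work is [2], which supplies the model, the logarithmic lower bound that we strengthen, and the induction over ranks. Decentralized algorithms for more general markets appear in [6, 7]. For serial dictatorship, Wang and Li [8] obtain regret $O(N\log T/\Delta^2+K\log T/\Delta)$, where $\Delta$ is the minimum gap. This matches the algorithm-independent lower bound of [2]. Xu et al. [9] characterize the attainable regret constants with a central platform. Maheshwari, Mazumdar and Sastry [10] give a logarithmic bound without communication, using separate learners for rewards and for blocking. Our lower bounds concern rules that merge these two kinds of feedback.

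Several ingredients have precedents. Unlucky initial samples are known to give UCB polynomial regret tails [11, 12], and a small amount of adversarial corruption can mislead it [13]. Coquelin and Munos [14], with a correction by Orseau and Munos [15], obtain a tower of exponentials for UCB-based tree search by repeatedly inverting the logarithmic exploration bonus. We use the same amplification. In their setting a parent node controls how often its child acts. In ours all learners act in every round, and delays must be passed on through blocking. Wu, Xu and Yao [16] prove singly exponential delays for dual averaging in dominance-solvable games.

### 6.1 Comparison with Symmetric Collisions

When all colliding players are blocked, independent UCB is known as the Selfish algorithm. Two players with identical statistics can then keep colliding in lockstep [17, 18], and randomized indices have been proposed as a remedy [19]. The failure in serial dictatorship is different. UCB settles almost surely, and the lower bound survives the randomization in Thompson sampling.

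## 7 CONCLUSION

The logarithmic lower bound of [2] for independent UCB can be raised to $T/(\log^{(j-1)}T)^{O(1)}$ at rank $j$. With Bernoulli rewards, only the exponent can be improved further. It remains open whether polynomially many arms suffice for Theorem 5, and whether Theorem 3 extends to Thompson sampling.

## A Technical Preliminaries

Give each pair $(j,k)$ an independent i.i.d. Bernoulli$(\mu_{jk})$ sequence, whose $m$-th entry is the reward of the pair's $m$-th match. The play of agents $1,\dots,j-1$ is independent of agent $j$'s sequences and private randomness.

In the lower bounds, *giving a pair $D$ initial zeros* means restricting to the event that its first $D$ entries are 0. The remaining entries are called *free*. They are i.i.d. and independent of that event. In Appendix B all entries are free.

For a fixed agent, let $g_k(t)$ be the number of free entries of arm $k$ used before round $t$. Put $d_k=n_k-g_k$, which counts blocked plays and used initial zeros.

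**Lemma 7.** For an integer $x\ge2$, let $\mathcal E(x)$ be the event that, for every $k$ and $g\ge1$, the sum of the first $g$ free entries of arm $k$ is within $\sqrt{g\log\max(g,x)}$ of $g\mu_k$. Then $\mathbb P(\mathcal E(x))\ge1-4K/x$.

Let $\alpha\ge1$, $\kappa=\sqrt{2\alpha}-1$ and $\kappa'=\sqrt{2\alpha}+1$. On $\mathcal E(x)$, for $t\ge x$ and $n_k\ge1$, the UCB-$\alpha$ index satisfies
$$\mu_k\frac{g_k}{n_k}+\kappa\sqrt{\frac{\log t}{n_k}}\le U_k\le\mu_k\frac{g_k}{n_k}+\kappa'\sqrt{\frac{\log t}{n_k}},\tag{1}$$
$$d_k\le\kappa^2\log t\ \Longrightarrow\ U_k\ge\mu_k.\tag{2}$$

*Proof.* Hoeffding's inequality bounds the failure probability by $2K\sum_g\max(g,x)^{-2}\le4K/x$. On the event, $|S_k-\mu_kg_k|\le\sqrt{n_k\log t}$, which gives (1). Then (2) follows from $\mu_kd_k/n_k\le\sqrt{d_k/n_k}$. ∎

## B Proof of Theorem 3

### B.1 Setup of the Induction

Agent 1 is never blocked. By (1) and (2), on $\mathcal E(x)$ it plays a suboptimal arm $k$ in a round $t\ge x$ only if $n_k(t)=O(\log t)$. Hence $\mathbb P(Z_1>x+K)\le4K/x$ for a suitable $C_1$.

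Let $j\ge2$ and let $s$ be large. Condition on any complete trajectory of agents $1,\dots,j-1$ with $Z_{j-1}\le s$. No constant below depends on $s$ or on this trajectory.

Call a round *bad* if one of these agents does not play its stable arm. The bad rounds now form a fixed set. With $x=\lceil e^s\rceil$ and $C_0=C_{j-1}+1$, there are at most $C_0\log t$ bad rounds up to any $t\ge x$.

Put $a=k_*^{(j)}$. Let $\theta_k=0$ for dominated arms and $\theta_k=\mu_k$ for the others. A dominated arm is matched only in bad rounds, and any other arm is blocked only in bad rounds. So on $\mathcal E(x)$, for $t\ge x$, (1) gives
$$|U_k-\theta_k|\le\kappa'\sqrt{\log t/n_k}+C_0\log t/n_k.$$
We also have
$$U_a\ge\rho:=\min\{\mu_a/2,\sqrt{\alpha/C_0}\}.$$
This follows from (1) if $n_a\ge2C_0\log t$, and from the exploration bonus alone otherwise.

Let $\gamma$ be the least difference between distinct values of $\theta$, and put $\eta=\min(\rho,\gamma/2)$. Choose $M\ge1$ so that, on $\mathcal E(x)$ and for $t\ge x$,
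$$n_k(t)\ge M\log t\ \Longrightarrow\ |U_k(t)-\theta_k|<\eta.\tag{3}$$

### B.2 Desynchronization

**Lemma 8.** There is a $c>0$ such that, for large $s$ and every $t\ge2x$,
$$\mathbb P\big(\mathcal E(x),\ I^{(j)}(t)=a,\ n_a(t)<2M\log t\big)\le t^{-c}.$$

*Proof.* Put $m=\lceil2M\log t\rceil$. Call an arm *large* once it has been played $m$ times. Call a round *rare* if the arm played was not yet large. There are at most $Km$ rare rounds.

Suppose the event holds, so that $t$ is rare. In a non-rare round of $[t/2,t]$, the arm played has index at least $\rho$. By (3), it is non-dominated and is the large arm with the greatest $\theta$.

*Finding a switch after a long run.* Let $w_i=\lceil t^{4^{i-K-2}}\rceil$ for $0\le i\le K+1$. Among the $K+1$ disjoint intervals $(t-w_{i+1},t-w_i]$, choose one during which no arm becomes large. Its length exceeds $Km$, so it contains a non-rare round. Let $v$ be the first rare round after its last non-rare round, and put $u=t-w_{i+1}$. Then
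$$t-w_i-Km\le v\le t.$$

Arms become large only in rare rounds, so the set of large arms is constant over rounds $u+1,\dots,v$. Hence all non-rare rounds in $(u,v)$, including $v-1$, play the same non-dominated arm $b$. Round $v$ plays an arm $k\ne b$ with $1\le n_k(v)<m$.

From round $v-1$ to round $v$, the index $U_k$ changes by $O(1/v)$. The index $U_b$ changes by $O(1/n_b(v))$, since its bonus is bounded. The two indices cross, so $|U_b(v)-U_k(v)|=O(1/n_b(v))$. Equivalently,
$$S_b(v)=n_b(v)U_k(v)-\sqrt{2\alpha\,n_b(v)\log v}+O(1).\tag{4}$$

*The switch is unlikely.* Fix $i,b,v$ and the history through round $u$. If the above occurs, $n_b(v)$ has at most $Km+1$ possible values. The index $U_k(v)$ is determined by the integers $n_k(v),S_k(v)<m$, so it has at most $m^2$ possible values. By (4), $S_b(v)$ lies in a set of $O(m^3)$ integers determined by the history.

Let $Y$ be the sum of the next $v-1-u$ entries of arm $b$ that are unused after round $u$. In $(u,v)$ the agent is matched with $b$ except in rare or bad rounds. Thus $Y=S_b(v)-S_b(u+1)+O(m)$, and $Y$ must lie in a set of $O(m^4)$ integers determined by the history.

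But $Y$ is independent of that history and is binomial with at least $w_{i+1}/2$ trials. Each of its values has probability $O(w_{i+1}^{-1/2})$. Summing over $i$, $b$ and the $O(w_i)$ choices of $v$ bounds the probability by
$$O\Big(m^4\sum_{i=0}^K\frac{w_i}{\sqrt{w_{i+1}}}\Big)=O\big((\log t)^4\,t^{-4^{-K-2}}\big).\qquad∎$$

### B.3 Completing the Induction

Let $F$ be the event that the agent plays $a$ in some bad round $t\ge2x$ with $n_a(t)<2M\log t$. Summing Lemma 8 over the bad rounds in dyadic intervals gives
$$\mathbb P(\mathcal E(x)^c\cup F)\le\frac{4K}x+\sum_{r\ge1}\frac{C_0\log(2^{r+1}x)}{(2^rx)^c}=O(1/s).$$
Work on $\mathcal E(x)\setminus F$.

Suppose $n_a(r)\ge2M\log r$ for some $r\ge x$. By (3), any other arm $k$ is played in $[r,r^2]$ only while $n_k<2M\log r$. Hence $n_a(r^2)\ge2M\log(r^2)$. Iterating gives $n_a(t)\ge M\log t$ for all $t\ge r$.

Consequently, if $t\ge2x$ and $n_a(t)<M\log t$, then $n_a(r)<2M\log r$ throughout $[2x,t]$. Since $F$ fails, no play of $a$ in that interval was blocked, and $d_a(t)\le C_0\log(2x)$.

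Put $x'=(2x)^{\max(1,C_0/\kappa^2)}$. For every $t\ge x'$, either (2) or (3) now gives $U_a(t)>\mu_a-\eta$. An arm $k\ne a$ is then played only if $n_k(t)<M\log t$. Therefore, for all $t$,
$$W_j(t)\le W_{j-1}(t)+x'+K(M\log t+1).$$

With $C_j=C_{j-1}+KM$, this gives $Z_j\le s+x'+K\le e^{C's}$ for a constant $C'$. Thus
$$\mathbb P(Z_j>e^{C's})\le\mathbb P(Z_{j-1}>s)+O(1/s).$$
Taking $s=(\log y)/C'$ completes the induction. ∎

## C Proof of Theorem 5

We define a schedule of moves, then choose means and time windows to fit it. We then show that the agents follow the schedule on an event of probability $s^{-O(1)}$. Asymptotic notation refers to $s\to\infty$.

### C.1 The Schedule

There is a private arm $p_i$ for each agent $i$. There is also an arm $(q,y)$ for each $q\in[N]$ and each binary word $y$ of length at most $q-1$ that is empty or ends in 1. This gives $K=N+2^N-1$ arms. Write $z_q=(q,\varnothing)$.

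A *move* is a triple $e=(\ell,q,w)$, where $1\le\ell\le q\le N$ and $w$ is a binary word with $|w|\le q-\ell$. It has *level* $\ell$ and *block* $q$. It is made by agent $\ell+|w|$, to the arm $(q,y)$, where $y$ is $w$ with its trailing zeros deleted.

Order the moves by increasing level, then by decreasing block, then by in-order traversal of the words. In this traversal, words beginning with $w0$ precede $w$, and words beginning with $w1$ follow it.

A move is *temporary* if its word ends in 0, and *permanent* otherwise. A temporary move $e=(\ell,q,w0)$ of agent $i$ has three associated later moves, in this order:

- its *eviction* $e'=(\ell,q,w)$, a move of agent $i-1$ to the same arm;
- its *replacement* $e''=(\ell,q,w1)$, which is the next move of agent $i$ and is permanent;
- its *return* $e^+=(\ell+1,q,w)$, which is the next move of agent $i$ to the same arm.

The moves of agent $i$ to an arm $(q,y)$, if there are any, are $(\ell,q,y0^{i-\ell-|y|})$ for $1\le\ell\le i-|y|$. The first has level 1, each later one is the return of the previous one, and only the last is permanent. The final move of agent $i$ is $(i,i,\varnothing)$, to $z_i$.

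### C.2 The Means and the Time Windows

Define, successively for $i=1,\dots,N$,
$$Q_i=2K\sum_{i'<i}M_{i'},\qquad\eta_i=\frac{\beta}{44K(1+Q_i)},\qquad M_i=\frac{4A}{\eta_i^2}.$$

List the arms for agent $i$ from worst to best as follows. First come the arms other than $p_i$ to which it never moves. Next comes $p_i$, and then the arms of its permanent moves in schedule order. Give the $m$-th arm any mean in $((10m-1)\eta_i,(10m+1)\eta_i)$.

This defines an open set of markets. They are OSB, with $k_*^{(i)}=z_i$. Agent $i$'s means exceed $9\eta_i$, differ by more than $8\eta_i$, and satisfy
$$2\mu_{ik}(1+Q_i)\le\beta/2.\tag{5}$$

Put $B=2K\max_iM_i$. For a move $e=(\ell,q,w)$, let $r\ge1$ be the position of $(1,q,w)$ in the schedule. The *window* of $e$ is $[u_e,v_e]$, where
$$u_e=\big\lceil\exp^{(\ell-1)}(s^{B^{3r}-\ell})\big\rceil,\qquad v_e=\big\lceil\exp^{(\ell-1)}(s^{B^{3r+2}+\ell})\big\rceil.$$
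The order within each level is a restriction of the order in level 1. Also, $e'$ and $e^+$ have the same $r$. These facts give the following.

- **(W1)** $u_e=o(v_e)$, and $v_e=o(u_{\tilde e})$ whenever $e$ precedes $\tilde e$.
- **(W2)** $\log v_{\tilde e}=o(u_e)$ whenever $e$ and $\tilde e$ have the same level.
- **(W3)** For temporary $e$, $\log u_{e^+}=o(u_{e'})$ and $v_{e'}=o(\log v_{e^+})$.

We also give agent $i$ a permanent *starting move* to $p_i$. Its window is $[1,t_i]$, for a constant $t_i$ chosen below.

An agent *holds* the arm of a move $e$ from round $u_e$ until just before $v_{\bar e}$, where $\bar e$ is its next permanent move. The *stay* of $e$ is $[v_e,u_{e'})$ if $e$ is temporary. If $e$ is permanent, its stay runs from $v_e$ until just before the agent's next window. For the agent's final move, both periods are infinite. The agent's *home* in round $t$ is the arm of its latest permanent move with $v_e\le t$.

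**Lemma 9.** Let $e$ be a move of agent $i$ to arm $k$.

1. If $e$ is permanent, no higher ranked agent holds $k$ during the holding period of $e$. If $e$ is temporary, none holds $k$ during $[u_e,u_{e'})$.
2. If $e$ is temporary, the stay of $e'$ contains $[v_{e'},v_{e''}]$.

*Proof.* Part 1 is clear for starting moves. Otherwise write $e=(\ell,q,y0^m)$ with $k=(q,y)$. Consider a move to $k$ by an agent $i'<i$, at level $\ell'$.

Suppose $\ell'<\ell$. Since $\ell'\le i'<i\le q$, agent $i'$ makes the permanent move $(\ell',i',1^{i'-\ell'})$ later in level $\ell'$. So that holding period ends before $u_e$.

Suppose $\ell'\ge\ell$. Then $i>i'\ge\ell+|y|=i-m$, so $m\ge1$ and $e$ is temporary. The other move either has a later level or equals $(\ell,q,y0^{m'})$ with $m'<m$. In both cases it is $e'$ or follows $e'$.

For part 2, write $e'=(\ell,q,w)$. The moves of this level and block whose words begin with $w$ are consecutive in the schedule, and they include $e''$. Apart from $e'$, they belong to agents ranked below $i-1$. The stay of $e'$ is ended by a later move of agent $i-1$ or $i-2$, which must follow all of them. ∎

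### C.3 The Good Event

For the level-1 move in position $r$, give its agent–arm pair $\lceil B^{3r+1}\log s\rceil$ initial zeros. Give none to pairs with no level-1 move. With the agent fixed, write $D_k$ for the number given to arm $k$.

Let $\bar X_g$ be the average of the first $g$ free entries of a pair with mean $\mu$. The law of the iterated logarithm and the bound $\mathrm{kl}(p,\mu)\le(p-\mu)^2/(\mu(1-\mu))$ show that almost surely, for all large $t$,
$$\max_{g\le t}\,g\,\mathrm{kl}(\bar X_g,\mu)\le(\beta/2)\log t.\tag{6}$$
Choose $t_0$, independent of $s$, so that with probability at least $1/2$, properties (6), (R1) and (R2) hold for all pairs from $t_0$ on. Let $G$ be the intersection of this event with the initial zeros. By independence, $\mathbb P(G)\ge s^{-O(1)}$.

Fix agent $i$ and write $\eta=\eta_i$. Call arm $k$ *heavy* in round $t$ if $n_k>M_i\log t$. Call it *reliable* if it is heavy and $d_k\le\eta n_k$.

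On $G$, for $t\ge t_0$, (6) and Pinsker's inequality give $|\hat\mu_k-\mu_kg_k/n_k|\le\sqrt{\log t/n_k}$. With (R1), this yields
$$k\text{ heavy}\Rightarrow|U_k-\mu_kg_k/n_k|<\eta,\qquad k\text{ reliable}\Rightarrow U_k>\mu_k-2\eta.\tag{7}$$
By convexity of $\mathrm{kl}$ and $\mathrm{kl}(0,\mu_k)\le2\mu_k$, we have $n_k\mathrm{kl}(\hat\mu_k,\mu_k)\le(\beta/2)\log t+2\mu_kd_k$. So (5) gives
$$d_k\le(1+Q_i)\log t\ \Longrightarrow\ n_k\mathrm{kl}(\hat\mu_k,\mu_k)\le\beta\log t.\tag{8}$$

A round is *exceptional* for agent $i$ if it precedes $t_i$ or if the arm played is not heavy. Up to round $t$ there are at most $t_i+K(M_i\log t+1)$ such rounds. This is at most $2KM_i\log t$ once $t$ exceeds a constant. For such $t$, the agents above $i$ have at most $Q_i\log t$ exceptional rounds in total.

### C.4 The Agents Follow the Schedule

**Proposition 10.** The constants $t_i$ can be chosen so that, for large $s$, every agent $i$ satisfies the following on $G$.

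- **(a)** In every non-exceptional round, it plays an arm that it holds.
- **(b)** In every non-exceptional round of one of its stays, it plays the arm of that stay.
- **(c)** For each of its temporary moves $e$, it never plays the arm of $e$ in $[v_{e''},u_{e^+})$.
- **(d)** From round $t_i$ on, its home is reliable.

*Proof.* We induct on $i$, and for fixed $i$ on time. We also show that each non-starting move $e$, to an arm $k$, satisfies
$$n_k(u_e)+D_k\le\log(v_e/4).\tag{9}$$
The steps below are applied chronologically. Step 2 starts from (9), and Step 3 starts from the stay established in Step 2.

While the home $f$ is reliable, (7) shows that a heavy arm $k$ can be played only if
$$\mu_kg_k/n_k>\mu_f-3\eta>6\eta.\tag{10}$$
This excludes every heavy arm worse than $f$. An arm that is better than $f$ and is not held awaits either its first move or a return. Steps 1 and 3 exclude these two cases, which gives (a).

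*Step 1: before the first move to an arm.* Let $e$ be the level-1 move to $k$, in position $r$. By (10), while $g_k=0$, arm $k$ is played only in exceptional rounds. There are at most $2KM_i\log u_e<D_k$ of these before $u_e$. So $g_k=0$ until $u_e$, and $n_k(u_e)<D_k$. Since $2D_k\le\log(v_e/4)$, (9) holds.

*Step 2: completing a move.* Let $e$ be a move to $k$ that satisfies (9), and let $f$ be the home at $u_e$. Consider the period covered by Lemma 9(1). By (a) for the higher ranked agents, $k$ is blocked in this period only in their exceptional rounds. So in this period,
$$d_k(t)\le(1+Q_i)\log t\qquad\text{for }t\ge v_e/4.\tag{11}$$

During the window and stay of $e$, the agent holds at most two other arms. They are $f$ and, if $e$ is a replacement, the arm just evicted. When heavy, each has index below $\mu_f+4\eta$, by (7) and by Step 3 for that eviction. Since $\mu_k>\mu_f+8\eta$, arm $k$ is played in every non-exceptional round in which $U_k>\mu_k-2\eta$.

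The interval $[v_e/4,v_e/2)$ contains $\Omega(\sqrt{v_e})$ disjoint intervals of the form $[t,t+\sqrt t]$. Suppose $n_k(v_e/2)\le(\log(v_e/4))^2$. By (R2), (8) and (11), each of these intervals has a round with $U_k\ge\mu_k$. Only $O(\log v_e)$ of those rounds are exceptional, so $k$ is played $\Omega(\sqrt{v_e})$ times. This is a contradiction.

Hence $n_k(v_e/2)>(\log(v_e/4))^2$. By (11), $k$ is reliable throughout $[v_e/2,v_e]$, and so it is played in every non-exceptional round there. Continuing through the stay, we get
$$n_k(t)\ge t-v_e/2-O(\log t)\ge t/3,$$
so $k$ remains reliable. This proves (b).

Suppose $e$ is permanent and the agent has a next move $\tilde e$. Then $n_k\ge u_{\tilde e}/3$ at the end of the stay, and $k$ ceases to be the home within the level of $\tilde e$. By (W2) and (11), it is reliable until then. This proves (d).

The starting move is handled by the same argument with $v_e=t_i$. Before $t_i$, every arm better than $p_i$ has $g=0$, because it has more than $t_i$ initial zeros. By (7), every heavy arm other than $p_i$ therefore has index below $\mu_{p_i}-2\eta$. Only $O(\log t_i)$ of these rounds play an arm that is not heavy, and they take the role of the exceptional rounds. Finally, $d_{p_i}(t)\le Q_i\log t$ for $t\ge t_i/4$ if $t_i$ is large. So any sufficiently large constant $t_i\ge4t_0$ works.

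*Step 3: eviction.* Let $e$ be a temporary move to $h$, with home $f$. By Step 2, $n_h(u_{e'})\ge u_{e'}/3$. By (W3), $h$ is therefore heavy throughout $[u_{e'},u_{e^+}]$.

By Lemma 9(2) and (b) for agent $i-1$, arm $h$ is blocked in all but $O(\log v_{e''})$ rounds of $[v_{e'},v_{e''}]$. By (W2), $g_h$ grows by only $o(u_{e'})$ in this interval. In particular, $g_h(v_{e''})\le2v_{e'}$. By (10), $h$ can be played only while $n_h<g_h/(6\eta)$, so
$$n_h(v_{e''})=O(v_{e'}).\tag{12}$$

In $[v_{e'},u_{e''})$ the agent holds only $f$ and $h$. By (12) and (W1), it plays $f$ in some non-exceptional round of this interval. In that round, (7) gives
$$\mu_hg_h/n_h<U_h+\eta\le U_f+\eta<\mu_f+2\eta.$$
From then through $v_{e''}$, the count $g_h$ grows by $o(n_h)$. Thus $\mu_hg_h/n_h<\mu_f+3\eta$ and $U_h<\mu_f+4\eta$. This is the bound used in Step 2 for the move $e''$.

From $v_{e''}$ on, the home has mean greater than $\mu_f+8\eta$. Since $h$ is heavy, (10) shows that it is not played at all before $u_{e^+}$. This proves (c). Finally, (12) and (W3) give (9) for $e^+$. ∎

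### C.5 Conclusion of the Proof

Fix $j\ge2$ and take $s=\log^{(j-1)}T$. The temporary move $e=(j-1,j,0)$ takes agent $j$ to its best arm $z_j$. Its replacement has level $j-1$ and its return has level $j$. Hence
$$v_{e''}\le\exp^{(j-2)}(s^{O(1)})=o(T),\qquad u_{e^+}>\exp^{(j-1)}(s)=T.$$
By Proposition 10(c), on $G$ agent $j$ avoids $z_j$ in at least $T/2$ of the first $T$ rounds. It loses at least $8\eta_j$ in each of them. The market is OSB, so no round has negative regret on any event. Therefore $R_T^{(j)}\ge4\eta_jT\,\mathbb P(G)\ge Ts^{-C}$. ∎

## D Proof of Theorem 6

Put $a=k_*^{(2)}$ and choose an arm $c$ with $\mu_{1c}<\mu_{1a}$. Choose $\eta>0$ so that, for both agents, all means and all gaps between means are at least $5\eta$. Put $M=(\kappa'/\eta)^2$ and $t_0=16K$.

We require $\mathcal E(t_0)$ for both agents, which has probability at least $1/2$. By (1), for $t\ge t_0$:

- **(i)** if $d_k\le\eta n_k$, then $U_k\ge\mu_k-\eta$;
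- **(ii)** if $n_k\ge M\log t$, then $U_k\le\mu_kg_k/n_k+\eta$.

The form of the index also gives:

- **(iii)** an arm with $S_k=0$ is played only if no arm has fewer plays.

Let $s=\lceil(\log T)^2\rceil$ and $\lambda=\log s$. Through round $T$, any arm with $n_k\ge s/2$ satisfies the hypothesis of (ii) and has bonus at most $\eta$. We will prescribe $O(\lambda)$ initial zeros in total, so the resulting event has probability at least $(\log T)^{-O(1)}$.

**Agent 1.** Give $D_1=\lceil2M\lambda\rceil$ initial zeros to $a$ and none to $c$. Choose a constant integer $p\ge2$ with $\kappa^2p\lambda\ge D_1$, and put $H=s^{p+1}=o(T)$. Give $D_2=\lceil2M\log H\rceil$ initial zeros to every other arm.

By (i) for $c$ and by (ii), an arm with $g_k=0$ is played at most $t_0+M\log t+1$ times up to round $t$. So $a$ has fewer than $D_1$ plays up to round $s$, and each arm outside $\{a,c\}$ has fewer than $D_2$ plays up to round $H$. Hence $n_c(s)\ge s/2$.

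Let $\tau>s$ be the first round with $n_a\ge D_1/\eta$. We have $U_a\ge\mu_{1a}-\eta$ from round $\tau$ on by (i), and from round $s^p$ on by (2). By (ii), $c$ is not played from round $\min(\tau,s^p)$ through round $T$. It follows that $\tau\le s^p+O(\lambda)=o(H)$.

Thus, for some constant $L$, agent 1 plays:

- arm $a$ at most $L\lambda$ times before $\tau$;
- arm $a$ in all but $L\lambda$ rounds of $[\tau,H]$;
- arm $c$ in no round of $[\tau,T]$.

**Agent 2.** Give no initial zeros to $a$. Give $D_3=\lceil L\lambda/\eta+M\log H\rceil+t_0+2$ to $c$, and $D_4=\lceil2D_3/\eta\rceil+2$ to every other arm.

Before $\tau$ we have $d_a\le L\lambda$. By (i)–(iii), an arm $k\ne a$ with $g_k=0$ is then played only if $t<t_0$, or $n_k\le n_a<L\lambda/\eta$, or $n_k<M\log H$. So $n_k(\tau)<D_3$ for all $k\ne a$, and $n_a(\tau)\ge s/2$.

Let $\sigma>\tau$ be the first round with $n_c\ge2D_3/\eta$. By (iii), each arm outside $\{a,c\}$ has fewer than $D_4$ plays before $\sigma$.

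We claim that $\sigma\le H$. Otherwise, $a$ is played in all but $O(\lambda)$ of the first $H$ rounds, and earns at most $\tau+L\lambda=o(H)$. Then $U_a=o(1)$ throughout $[H/2,H]$. In those rounds $n_c=O(\lambda)$, so the bonus of $c$ is at least a positive constant. Arm $a$ could therefore not be played in $[H/2,H]$, which is a contradiction.

The $D_3$-th play of $c$ occurs in $[\tau,\sigma)$. In that round $g_c=0$ and $n_c\ge M\log H$, so $\hat\mu_a\le U_a\le U_c\le\eta$. Arm $a$ earns at most $L\lambda=o(s)$ more before $\sigma$. Hence $\hat\mu_a(\sigma)\le2\eta$. From $\sigma$ through $T$, we then have $U_a\le3\eta$ for as long as $a$ is not played.

Arm $c$ is not blocked in $[\tau,T]$, so $d_c\le2D_3$. By (i), $U_c\ge\mu_{2c}-\eta\ge4\eta$ throughout $[\sigma,T]$. Therefore agent 2 never plays $a$ in $[H,T]$.

**Regret.** When agent 1 plays its stable arm, agent 2's regret in that round is nonnegative. It is at least $5\eta$ if agent 2 does not play $a$. In every other round it is at least $-1$. Thus
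$$R_T^{(2)}\ge5\eta\,\mathbb E\,\#\{t\le T:I^{(2)}(t)\ne a\}-2\,\mathbb E\,W_1(T).$$
The first term is at least $T/(\log T)^{O(1)}$. Summing the tail bound for $Z_1$ up to $T$ gives $\mathbb E\,W_1(T)=O(\log T)$. ∎

## E Proof of Proposition 2

Increasing $A$ or decreasing $\beta$ preserves (R1) and (R2), so any positive constants suffice.

For UCB-$\alpha$, (R1) holds with $A=2\alpha$. Pinsker's inequality gives (R2) in every round with $\beta=4\alpha$.

The KL-UCB index is the largest $x$ with $n\,\mathrm{kl}(\hat\mu,x)\le f(t)$, where $\log t\le f(t)\le2\log t$ for large $t$. So (R2) holds with $\beta=1$, and Pinsker's inequality gives (R1) with $A=1$.

For Thompson sampling, realize $U_k(t)$ as the $V_k(t)$-quantile of $\Theta\sim\mathrm{Beta}(S+1,n-S+1)$, where the $V_k(t)$ are independent uniform variables. We use the standard identity
$$\mathbb P(\Theta\ge x)=\mathbb P(\mathrm{Bin}(n+1,x)\le S).$$
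By Hoeffding's inequality and symmetry, each tail of $\Theta$ beyond $\hat\mu\pm\sqrt{\log t/n}$ has mass at most $t^{-2}$. By Borel–Cantelli, almost surely $V_k(t)\in(t^{-2},1-t^{-2})$ for all large $t$. This gives (R1) with $A=1$.

Now suppose $x\le1/2$, $n\le(\log r)^2$ and $n\,\mathrm{kl}(\hat\mu,x)\le\frac14\log r$. For large $r$,
$$\mathbb P(\Theta\ge x)\ge(1-x)\,\mathbb P(\mathrm{Bin}(n,x)=S)\ge\frac{e^{-n\,\mathrm{kl}(\hat\mu,x)}}{2(n+1)}\ge r^{-1/3}.$$
Hence $U_k(r)\ge x$ whenever $V_k(r)>1-r^{-1/3}$. The probability that $[t,t+\sqrt t]$ contains no such round is $\exp(-\Omega(t^{1/6}))$, which is summable. Borel–Cantelli gives (R2) with $\beta=1/4$. ∎
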